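\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\q}{\boldsymbol{q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\QL}{\textsl{OWL\,2\,QL}}
\newcommand{\CQ}{\mathsf{CQ}}
\newcommand{\TCQ}{\mathsf{TreeCQ}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\Root}{\mathit{Root}}
\newcommand{\Free}{\mathit{Free}}
\newcommand{\Pin}{\mathit{Pin}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Down}{\mathit{Down}}
\newcommand{\Start}{\mathit{Start}}

\begin{document}

\title{The Complexity of Querying a Fixed OWL\,2\,QL Knowledge Base:\\ Factoring and Other Unambiguous Search Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
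\maketitle

\begin{abstract}
We ask which computational problems arise from answering conjunctive queries (CQs) in \QL{} when both the ontology and the data are fixed. We show that, for every $\NP$ search problem with at most one solution per instance, there is an ontology $\T$ such that answering CQs over $(\T,\{A(a)\})$ is polynomial-time Turing equivalent to that problem. This holds for tree-shaped as well as arbitrary CQs, which may use all the predicates of $\T$. In particular, query answering over one fixed knowledge base is equivalent to integer factoring, and so is the constraint satisfaction problem of one regular labelled tree. In the other direction, we prove that finding a match of a query over any fixed consistent \QL{} knowledge base reduces to deciding whether one exists. Hence, if deterministic and nondeterministic time $2^{O(2^n)}$ differ, then some language in $\NP$ is not equivalent to query answering over any fixed \QL{} knowledge base.
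\end{abstract}

\section{Introduction}

In ontology-based data access, a query $\q$ is answered over a data instance $\A$ together with an ontology $\T$ that supplies background knowledge. For conjunctive queries (CQs) and ontologies in \QL{}, deciding whether $\T,\A\models\q$ is in $\mathsf{AC}^0$ for data complexity and $\NP$-complete for combined complexity~\cite{dllite}. The way the combined complexity depends on the depth of $\T$ and the shape of $\q$ has been charted in detail~\cite{jacm,source}.

Bienvenu, Kikot, Kontchakov, Podolskii, Ryzhikov and Zakharyaschev~\cite{source} showed that hardness survives even if only the query varies. They gave an ontology $\T_\dag$ for which answering tree-shaped CQs over the data $\{A(a)\}$ is $\NP$-complete, and an ontology $\T_\ddag$ for which answering linear CQs over the same data is $\mathsf{LOGCFL}$-complete. Both have infinite depth and use role inclusions. Without role inclusions, tree-shaped CQs are tractable~\cite{bosx}. With finite depth, they are tractable too, while arbitrary CQs over fixed data give a finite-domain constraint satisfaction problem (CSP), which is in $\PT$ or $\NP$-complete~\cite{bulatov,zhuk}.

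These results identify the worst case. Here we ask about the whole range: \emph{which problems are exactly as hard as querying some fixed \QL{} knowledge base?} Is there one, for example, that can be queried efficiently if and only if integers can be factored efficiently?

Our first result answers the latter question positively, and in a general form. Call an $\NP$ search problem \emph{unambiguous} if no instance has two solutions. For each such problem, we construct an ontology $\T$ such that
\begin{itemize}
\item[--] the problem can be solved in polynomial time by asking tree-shaped CQs over $(\T,\{A(a)\})$;
\item[--] every CQ over $(\T,\{A(a)\})$, of whatever shape, can be answered in polynomial time with an oracle for the problem.
\end{itemize}
The difficulty lies in the second item. A query encoding the clauses of a Boolean formula has subqueries encoding arbitrary sets of these clauses. It can also be cut and reassembled, and it can use the predicates that generate the canonical model to single out any behaviour of that model. Normally this suffices to encode SAT. We add to the two truth values `jokers' that satisfy every clause. A query can rule out the jokers for a bit, without simply dictating its value, only by containing a complete check of a formula with at most one satisfying assignment. Apart from these checks, all that a query can express is a Horn formula.

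Our second result limits the range. Over any fixed consistent \QL{} knowledge base, a match of a query can be found in polynomial time with an oracle for query answering. Assuming a separation of double exponential time classes, it follows that not every language in $\NP$ is captured. Under a stronger assumption of the same kind, not even every unambiguous \emph{language} is captured, which explains why the first result speaks of search problems.

The closest earlier work is~\cite{source}, from which we take the idea of representing truth assignments as branches of the canonical model. We know of no published fixed \QL{} knowledge base whose query complexity is that of a natural problem believed to be neither tractable nor $\NP$-hard. Lutz and Wolter~\cite{lw} studied the \emph{data} complexity of individual ontologies and ruled out a dichotomy for the far more expressive logic $\mathcal{ALCF}$. Barcel\'o et al.~\cite{bflp} characterised efficiently answerable classes of ontology-mediated queries in terms of treewidth. In constraint satisfaction, Bodirsky and Grohe~\cite{bg} showed that every decision problem is Turing equivalent to the CSP of some infinite structure. Our structures, in contrast, are finitely branching labelled trees with finitely many subtrees up to isomorphism (\emph{regular} trees). For first-order reducts of an \emph{unlabelled} tree of constant degree, Pieper~\cite{pieper} has proved a $\PT$/$\NP$ dichotomy. Two of our devices have older relatives: paths of different lengths carry information in hard CSPs on finite trees~\cite{gww}, and formulas that become satisfiable once any clause is removed are central to~\cite{pw}.

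Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:local} shows that \QL{} can simulate certain structures with a stack and a finite control, and determines what else a query can say about them. Section~\ref{sec:main} uses this to prove the first result, and Section~\ref{sec:limit} proves the second. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We follow~\cite{source}. A \emph{role} $\varrho$ is a binary predicate or its inverse, and a \emph{concept} is a formula $B(x)$ or $\exists y\,\varrho(x,y)$. The ontologies we construct are finite sets of inclusions between concepts and inclusions between roles. The remaining axioms of \QL{}, such as disjointness and reflexivity, are allowed in Section~\ref{sec:limit}. A \emph{knowledge base} (KB) is a pair $(\T,\A)$ of an ontology and a finite set of ground atoms.

All our CQs are Boolean and are treated as sets of atoms. A CQ is \emph{tree-shaped} if the graph that joins distinct variables occurring in a common atom is a tree. A \emph{match} of a CQ in a structure is a homomorphism into it. For a fixed KB, $\CQ(\T,\A)$ is the problem of deciding whether $\T,\A\models\q$ for a given CQ $\q$, and $\TCQ(\T,\A)$ is its restriction to tree-shaped CQs.

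A model of a KB is \emph{universal} if it maps homomorphically into every model. It then satisfies exactly the entailed CQs. Every consistent KB has a universal model $\C_{\T,\A}$, the \emph{canonical model}~\cite[Section~2]{source}. It consists of the individuals of $\A$ and, below each of them, a tree of \emph{nulls} $a\varrho_1\dots\varrho_n$. A null shares atoms only with itself, its parent and its children, and the subtree at a null depends only on its last role.

An \emph{unambiguous search problem} $\Se$ is given by a polynomial-time decidable relation between \emph{instances} $\xi$ and \emph{solutions} of length polynomial in $|\xi|$, with at most one solution for each $\xi$. The task is to output the solution or report that there is none. The parsimonious version of the Cook--Levin theorem gives, in polynomial time, a CNF $\varphi_\xi$ in variables $p_1,\dots,p_n$ whose satisfying assignments correspond bijectively to the solutions of $\xi$. The bijection is polynomial-time computable in both directions. We may assume that $n\ge1$, that no clause is empty and that every $p_i$ occurs in $\varphi_\xi$.

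Two problems are \emph{equivalent} if each can be solved in polynomial time with an oracle for the other.

\section{Ontologies for Local Structures}\label{sec:local}

A variable matched in a canonical model stores a stack, the word that names its image, but has no control state. In this section we supply one.

\subsection{Local structures}

The \emph{address letters} are the bits $0,1$ and the \emph{jokers} $\star,\circ$. An \emph{address} is a word over these letters in which every $\circ$ has a $\star$ somewhere to its left. Fix a further finite alphabet $\Gamma$ of stack letters. A \emph{hub} is an address followed by a word over $\Gamma$, and it is \emph{free} if it contains $\star$. The hubs form a tree under the prefix order.

Fix also a finite set of \emph{tracks}, partitioned into \emph{sorts}, one of which is a singleton $\{\bullet\}$. An \emph{element} is a pair $(u,t)$ of a hub and a track. We identify $(u,\bullet)$ with $u$.

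A \emph{rule} of arity $r$ is a tuple $(c,J,t_1,\dots,t_r)$, where $c$ is a letter or the empty word $\varepsilon$, $J\subseteq\{1,\dots,r\}$, and the $t_j$ are tracks. An \emph{application} is a pair of a rule and a hub $u$ such that $uc$ is a hub. It \emph{yields} the tuple
\[
\bigl((u_1,t_1),\dots,(u_r,t_r)\bigr),\qquad\text{where $u_j=uc$ for $j\in J$ and $u_j=u$ otherwise.}
\]
A \emph{local relation} is the set of tuples yielded by a finite set of rules of the same arity, provided that the sort of $t_j$ depends only on $j$ and that different applications yield different tuples. Examples are $\Succ_c=\{(u,uc)\mid uc\text{ is a hub}\}$, for a letter $c$, and the union $\Down$ of the $\Succ_c$ over the four address letters.

A \emph{local structure} $\B$ consists of all elements, finitely many local relations that include all the $\Succ_c$, and the relations
\[
\Root=\{\varepsilon\},\qquad \Free=\{u\mid u\text{ is free}\},\qquad \Pin_t=\{(u,(u,t))\mid u\text{ is a hub}\}\quad\text{for }t\ne\bullet .
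\]
A CQ over $\B$ is \emph{rooted} if it is connected and has a $\Root$ atom. It is \emph{plain} if it uses only local relations and $\Root$, and its incidence graph, which has an edge for each argument place of each atom, is a tree.

\subsection{Simulation in OWL\,2\,QL}

We have no use for $\Free$ and the $\Pin_t$. They describe the unwanted power that a query gains from the auxiliary predicates of the ontology. It is essential that a $\Pin_t$ atom fixes the entire track, and that non-freeness is not among the relations.

\begin{lemma}\label{lem:sim}
For every local structure $\B$, there is an ontology $\T$ such that
\begin{itemize}
\item[(i)] every plain CQ over $\B$ can be converted in polynomial time into a tree-shaped CQ that is entailed by $(\T,\{A(a)\})$ iff the original CQ holds in $\B$;
\item[(ii)] $\CQ(\T,\{A(a)\})$ can be solved in polynomial time with an oracle for evaluating rooted CQs in $\B$.
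\end{itemize}
\end{lemma}

\begin{proof}
\emph{The tree $\C$.} Number the rules of all local relations $1,\dots,m$, regarding rules of different relations as different. Let $a_i=3(m+i)$ and $\Lambda=40m$. Take the tree of hubs and subdivide each edge by a midpoint. Give each hub $u$ a child $[u,t]$ for every track $t$, and a child $[u,i]$ for every application $(i,u)$.

For every application $(i,u)$ and every component $(u_j,t_j)$ of its tuple, attach two new paths, called \emph{lines}. The first has length $a_i$ and hangs from $[u,i]$. The second hangs from $[u_j,t_j]$. The walk $W(i,u,j)$ starts at $[u,i]$ at time $0$ and runs to the end of the first line and back. It then takes the shortest path to $[u_j,t_j]$, arriving at a time $b_{ij}\in\{2a_i+2,2a_i+4\}$, and runs to the end of the second line and back. We give the second line length $(\Lambda-b_{ij})/2$, so that every walk ends at time $\Lambda$.

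For a local relation $R$, an argument place $j$ and $1\le\theta\le\Lambda$, the binary predicate $E_{R,j,\theta}$ consists of the $\theta$th steps of all the walks $W(i,u,j)$ with $i$ a rule of $R$.

A node is determined by its \emph{base}, the nearest hub at or above it, and its \emph{position}. There are finitely many positions: a hub, the midpoint towards a letter $c$, a track $t$, a rule $i$, or a given place on the first or second line for $(i,j)$. Whether $uc$ is a hub depends only on $c$, the last letter of $u$ and, for $c=\circ$, the freeness of $u$. This gives:
\begin{itemize}
\item[($*$)] The existence of a node with a given position and base $u$, the positions of its children, and the $E$-predicates on the edges to them depend only on the last letter of $u$ and on whether $u$ is free. Whatever is present for a non-free $u$ is present for the free hubs with the same last letter.
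\end{itemize}

A \emph{type} is a triple $\tau=(\omega,c,f)$ of a position, a letter or $\varepsilon$, and a bit. The unary predicate $K_\tau$ holds at the nodes with position $\omega$ whose base ends in $c$ (is empty, if $c=\varepsilon$) and, \emph{if $f=1$}, is free. The predicate $G_{\tau,\omega'}(x,y)$ holds if $K_\tau(x)$ holds and $y$ is the child of $x$ with position $\omega'$. The \emph{exact type} of a node has $f=1$ iff its base is free. Let $A$ be the predicate for the exact type of the root, and let $a$ name the root. This completes $\C$. Nodes of the same exact type have isomorphic subtrees.

\smallskip
\emph{The ontology.} Let $\T$ consist of all the concept and role inclusions in this finite signature that are true in $\C$. Then $\C$ is a model of $(\T,\{A(a)\})$. Suppose that $x$ has exact type $\tau$ and a child $y$ with position $\omega'$. By~($*$), $\T$ says that
\begin{itemize}
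\item[--] every $K_\tau$-element has a $G_{\tau,\omega'}$-successor;
\item[--] $G_{\tau,\omega'}$ is included in every role that holds of $(x,y)$;
\item[--] the range of $G_{\tau,\omega'}$ is included in every unary predicate that holds at $y$.
\end{itemize}
So a homomorphism from $\C$ into any model can be built from the root downwards, and $\C$ is universal.

\smallskip
\emph{Phases.} We consider the following sets of nodes, called \emph{phases}:
\begin{itemize}
\item[--] for a local relation $R$, the set $X(R)$ of all $[u,i]$ with $i$ a rule of $R$;
\item[--] for $0<\theta<\Lambda$, the set $X(R,j,\theta)$ of nodes occupied at time $\theta$ by the walks $W(i,u,j)$ with $i$ a rule of $R$;
\item[--] for a sort $\sigma$, the set $X(\sigma)$ of all $[u,t]$ with $t\in\sigma$.
\end{itemize}
Phases of the first two kinds are \emph{$R$-phases}. Each $E$-atom places each of its arguments in a specific phase.

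At times $0<\theta<\Lambda$, a walk for rule $i$ is off its lines only within the \emph{window} $[2a_i,2a_i+4]$, and the windows of different rules are disjoint. Hence, in an $R$-phase, different rules occupy different positions. It follows that the nodes of an $R$-phase correspond bijectively to the applications of the rules of $R$, and so to the tuples of $R$. Under this correspondence, $E_{R,j,\theta}$ is the identity for $\theta<\Lambda$ and the $j$th projection for $\theta=\Lambda$.

We claim that \emph{two different phases have at most one position in common}. The phases $X(R)$ and $X(\sigma)$ share no positions with one another. A phase $X(R,j,\theta)$ has at most one position off the lines, and can share positions on lines only with a phase $X(R,j,\theta')$. For $\theta\ne\theta'$, these two phases share a position
\begin{itemize}
\item[--] on the first line of rule $i$ only if $\theta+\theta'=2a_i\le12m$;
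\item[--] off the lines only if $\theta$ and $\theta'$ lie in windows, in which case $12m<\theta+\theta'\le24m+8<\Lambda$;
\item[--] on the second line of rule $i$ only if $\theta+\theta'=\Lambda+b_{ij}$.
\end{itemize}
At most one of these conditions holds, and for at most one $i$. This proves the claim.

\smallskip
\emph{Proof of (i).} Replace each atom $R(z_1,\dots,z_r)$ by a fresh variable with $r$ paths leaving it, the $j$th labelled $E_{R,j,1},\dots,E_{R,j,\Lambda}$ and ending in $z_j$. Replace $\Root(z)$ by $K_{(\bullet,\varepsilon,0)}(z)$. The result is tree-shaped, and its matches in $\C$ correspond to those of the given CQ in $\B$.

\smallskip
\emph{Proof of (ii).} It suffices to treat a connected CQ $\q$ in the signature of $\T$. The image of a match has a topmost node, and the match can be shifted so that this node is a fixed representative of its exact type. We try each variable and each representative, forcing the former onto the latter by an $A$-atom and a path of $G$-atoms. So we may assume that $\q$ is connected and has an $A$-atom.

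The \emph{phases of a variable} are those imposed by its $E$-atoms. Call a variable \emph{rigid} if it has two or more phases or occurs in a $K$- or $G$-atom. By the claim, the atoms of a rigid variable leave at most one possibility for its position. If they leave none, $\q$ is false. Every other variable has exactly one phase. We now write a CQ $\q'$ over $\B$, eliminating equalities by identifying variables.

For a variable $x$ and each of its $R$-phases $X$, take a tuple $\boldsymbol{x}_X$ of fresh variables and the atom $R(\boldsymbol{x}_X)$. For a phase $X=X(\sigma)$, take a single variable $x_X$. Each $E$-atom becomes an equality between two tuples, or between a component of a tuple and a variable.

For a rigid $x$, take also a variable $\hat x$ for its base, and express that all the descriptions of $x$ refer to the same node. In a phase $X=X(\sigma)$, the position of $x$ is a track $t$, and we add $\Pin_t(\hat x,x_X)$, reading $\Pin_\bullet$ as equality. In an $R$-phase $X$, the position determines the rule $(c,J,t_1,\dots,t_r)$ and whether the base is $u$ or $uc$. We take fresh variables for $u$ and $uc$, linked by $\Succ_c$ (or equal, if $c=\varepsilon$). We attach the components of $\boldsymbol{x}_X$ to them by the $\Pin_{t_j}$ and equate $\hat x$ with the appropriate one.

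Finally, since the positions of their arguments are known, ($*$) shows that the $K$- and $G$-atoms amount to conjunctions of conditions of the following forms: a base is empty, ends in a given letter, is free, equals another base, or extends it by a given letter. We express these with $\Root$, $\Succ_c$, $\Free$ and equality, or find that $\q$ is false. The CQ $\q'$ is rooted, and its matches in $\B$ correspond to the matches of $\q$ in $\C$.
\end{proof}

\section{Ontologies for Unambiguous Search}\label{sec:main}

This section is devoted to our main result.

\begin{theorem}\label{thm:main}
For every unambiguous search problem $\Se$, there is an \QL{} ontology $\T_\Se$ such that $\Se$, $\TCQ(\T_\Se,\{A(a)\})$ and $\CQ(\T_\Se,\{A(a)\})$ are polynomial-time Turing equivalent.
\end{theorem}

We define a local structure $\B_\Se$ and obtain $\T_\Se$ from Lemma~\ref{lem:sim}. In a single match, a variable holds only one stack. However, a variable that can be matched for both values of some bit has two candidate stacks, and two stacks can simulate a Turing machine. We use this machine to certify that a query is well formed.

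\subsection{The structure}

The \emph{shape} of a hub is the word in $\Box^*\Gamma^*$ obtained by replacing each address letter with $\Box$. The \emph{level} of a hub or shape is the number of these $\Box$.

A \emph{machine} has a finite set of states, including an initial state $s_0$. A \emph{configuration} consists of a state and two shapes, the \emph{left} and the \emph{right} one. There are three kinds of instructions, and several may apply to the same configuration.
\begin{itemize}
\item[--] A \emph{move} goes from a state $s$ to a state $s'$ and, on one specified side, appends or removes a specified last symbol from $\Gamma\cup\{\Box\}$. It applies if this is possible and produces a shape.
\item[--] A \emph{gate}, labelled $\land$ or $\lor$, goes from $s$ to two states $s'$ and $s''$ and keeps the shapes.
\item[--] A \emph{test} for $0$, $1$ or $\star$ in a state $s$ has no successors. It applies if both shapes are in $\Box^+$.
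\end{itemize}
Each state has an \emph{offset} in $\{0,1\}$. We require that every move and gate changes the offset by the same amount as it changes the right level minus the left level. We also require that $s_0$ and all states with tests have offset $0$. A \emph{run} is a finite tree of configurations in which each node is assigned an applicable instruction and has the resulting configurations as its children. So all leaves carry tests.

For an instance $\xi$ and $1\le k\le n$, let
\[
\varphi_{\xi,k}\ =\ \varphi_\xi\land\star_{k+1}\land\dots\land\star_n,
\]
written with binary connectives, where the $\star_i$ are new symbols that count as true. A run from $(s_0,\Box^d,\Box^d)$ is a \emph{$(\xi,k)$-run from level $d$} if
\begin{itemize}
\item[--] it begins with a \emph{stem}, a sequence of moves that removes no $\Box$ and brings both sides to level $d-k+n$;
\item[--] it appends no $\Box$ after the stem;
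\item[--] its gates and tests form the syntax tree of $\varphi_{\xi,k}$, where $p_i$, $\neg p_i$ and $\star_i$ are represented by tests for $1$, $0$ and $\star$, respectively, at level $d-k+i$.
\end{itemize}
Since $p_1$ is tested, such a run has $d\ge k$.

\begin{lemma}\label{lem:machine}
There is a machine $M$ such that every run from any $(s_0,\Box^d,\Box^d)$ is a $(\xi,k)$-run, for some $\xi$ and $k$ that can be read off its stem in polynomial time. Moreover, given $\xi$ and $k$, a $(\xi,k)$-run from level $k$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
With end markers, the $\Gamma$-parts of the two shapes serve as the tape of a Turing machine. $M$ can lower both levels by one without losing the tape. It transfers the tape to the right side, removes a $\Box$ on the left, transfers the tape to the left side, and removes a $\Box$ on the right. To raise both levels, it appends a $\Box$ first on the right and then on the left in the same fashion. The states between the two operations on $\Box$ have offset $1$, and all the others offset $0$.

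$M$ guesses $\xi$ and $k$ and is deterministic from then on. It checks that $1\le k\le n$, getting stuck otherwise, computes $\varphi_{\xi,k}$ and raises the levels $n-k$ times. This ends the stem. While the formula on the tape is compound, $M$ applies the gate for its main connective and keeps one immediate subformula in each successor. On reaching $p_i$, $\neg p_i$ or $\star_i$, it lowers the levels $n-i$ times, erases the tape and performs the test.
\end{proof}

Apart from $\{\bullet\}$, the structure $\B_\Se$ has a sort for each state $s$ of $M$. Its tracks are the tuples $(s,\kappa,\beta,\gamma)$ with a \emph{value} $\kappa\in\{0,1,?\}$ and Boolean flags $\beta$ and $\gamma$. The value $1$ \emph{follows} the right side, while $0$ and $?$ follow the left side. Informally, $\beta$ is forced to be true if the query contains a complete run from this point whose tests for $\star$ see no $\star$. The flag $\gamma$ is forced to be true if the subformula checked here is false.

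The local relations are the $\Succ_c$, $\Down$, one relation for each instruction, and a relation $\Start$.

The relation for a move has arguments $(z,z')$ of sorts $s,s'$, and the relation for a gate has arguments $(z,z',z'')$ of sorts $s,s',s''$. All arguments have the same value $\kappa$. They also have the same hub, except for a move on the side that $\kappa$ follows. In that case, the hub of $z'$ results from the hub of $z$ by the move, with $\Box$ standing for any address letter. The flags satisfy:
\[
\begin{array}{lll}
\text{move:} & \beta'\to\beta, & \gamma'\to\gamma;\\
\text{$\land$-gate:}\quad & \beta'\land\beta''\to\beta,\quad & \gamma'\to\gamma,\quad \gamma''\to\gamma;\\
\text{$\lor$-gate:} & \beta'\land\beta''\to\beta, & \gamma'\land\gamma''\to\gamma.
\end{array}
\]
The relation for a test in state $s$, and the relation $\Start$ with $s=s_0$, consist of the pairs $((u,(s,\kappa,\beta,\gamma)),u)$ such that $u$ is a non-empty address whose last letter $c$ satisfies:
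\[
\begin{array}{ll}
\text{test for a bit $b$:}\quad & \beta,\qquad (c=1-b)\to\gamma;\\
\text{test for $\star$:} & (c\ne\star)\to\beta;\\
\Start\text{:} & \beta\to(c\ne\star),\qquad \neg\gamma,\qquad \kappa=c\text{ if $c$ is a bit, and }\kappa={?}\text{ otherwise.}
\end{array}
\]
All these relations are local. We call variables of sort $\{\bullet\}$ \emph{hub variables} and the others \emph{state variables}.

A run $\pi$ from $(s_0,\Box^d,\Box^d)$ defines a plain CQ $\q_\pi$. It has a state variable for each node, an atom for each instruction applied, and a $\Start$ atom at the root. The $\Start$ atom and the test atoms each get a fresh hub variable. The \emph{intended shape} of such a variable is the shape, common to both sides, in the corresponding configuration.

\begin{lemma}\label{lem:run}
Let $\pi$ be a $(\xi,k)$-run from level $d$, and take a match of $\q_\pi$ that gives some hub variable its intended shape. Then there is an address $w=c_1\dots c_{d-k+n}$ such that every hub variable is mapped to the prefix of $w$ of the intended shape. Moreover,
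\begin{itemize}
\item[(a)] if $c_i\ne\star$ for all $i>d$, then $c_d\ne\star$;
\item[(b)] if $w$ contains no $\star$, then its last $n$ letters are bits and satisfy $\varphi_\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
All state variables have the same value, so their hubs undergo the moves of one side. Moves are injective on shapes, so all the shapes are those of $\pi$ on that side. Let $w$ be the address at the end of the stem. Addresses only grow along the stem and only shrink afterwards, so all of them are prefixes of $w$.

In~(a), the tests for $\star$ are at levels greater than $d$. Hence $\beta$ is true at every leaf, and therefore at the root, where $\Start$ gives $c_d\ne\star$. In~(b), $w$ is an address without $\star$, so it has no $\circ$ either. By induction, $\gamma$ is true at every node whose subformula is false under the last $n$ letters of $w$. At the root, $\gamma$ is false.
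\end{proof}

\subsection{From search to tree-shaped CQs}

\begin{lemma}\label{lem:lower}
$\Se$ can be solved in polynomial time with an oracle for evaluating plain CQs in $\B_\Se$.
\end{lemma}

\begin{proof}
Given $\xi$, take the atoms $\Root(y_0)$ and $\Down(y_{i-1},y_i)$, for $1\le i\le n$. For each $1\le k\le n$, add $\q_{\pi_k}$, with fresh variables, for a $(\xi,k)$-run $\pi_k$ from level $k$. Identify with $y_n$ the hub variable of one test of $\pi_k$ that represents $p_n$ or $\neg p_n$. The resulting CQ $\q_\xi$ is plain.

Any match maps $y_n$ to an address $w=c_1\dots c_n$, and Lemma~\ref{lem:run} applies to every $\pi_k$ with this $w$. Using~(a) for $k=n,n-1,\dots,1$ in turn, we see that $w$ contains no $\star$. By~(b), $w$ satisfies $\varphi_\xi$.

Conversely, let $w=c_1\dots c_n$ satisfy $\varphi_\xi$. Give the state variables of $\q_{\pi_k}$ the value $c_k$. As their hubs, take the shapes of $\pi_k$ on the side that $c_k$ follows, with the $\Box$ filled in by prefixes of $w$. Make $\beta$ true everywhere, and $\gamma$ true exactly at the nodes with a false subformula. This gives a match with $y_n\mapsto w$.

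Thus $\q_\xi$ holds iff $\varphi_\xi$ is satisfiable. Replacing the $i$th $\Down$ by $\Succ_1$ asks whether the satisfying assignment makes $p_i$ true. So $n+1$ queries determine the solution of $\xi$.
\end{proof}

\subsection{From arbitrary CQs to search}

\begin{lemma}\label{lem:upper}
Rooted CQs can be evaluated in $\B_\Se$ in polynomial time with an oracle for $\Se$.
\end{lemma}

Let $\q$ be a rooted CQ. We may assume that its atoms agree on the sort of each variable, for otherwise it is false. A \emph{cable} is a connected component of the state variables under the move and gate atoms. In any match, all the variables of a cable have the same value. We first compute the shapes, then describe the remaining choices by a propositional formula, and finally solve this formula.

\paragraph{Shapes.} Give the shape $\varepsilon$ to the variables in $\Root$ atoms, and propagate shapes in both directions along $\Succ_c$ and $\Down$ atoms. When a cable is first reached from a hub variable, through a $\Start$, test or $\Pin_t$ atom, propagate the shape along a spanning tree of the cable, separately for the two sides. Call a side of the cable \emph{dead} if
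\begin{itemize}
\item[--] a $\Pin_t$ atom on the cable prescribes a value that follows the other side; or
\item[--] on this side, the propagation fails, violates a move or gate atom, or gives a shape outside $\Box^+$ to the state variable of a $\Start$ or test atom.
\end{itemize}
The other sides are \emph{alive}. In a match, the value of the cable follows an alive side, and the shapes are those computed for that side.

If both sides are alive, then the cable has no $\Pin_t$ atoms, and so was entered in a state of offset $0$. Consequently,
\begin{equation}\label{eq:offset}
\text{right level}-\text{left level}\ =\ \text{offset}\ \in\ \{0,1\}
\end{equation}
at each of its variables, and the two sides agree at all $\Start$ and test atoms. Thus every cable with an alive side prescribes a single shape to each hub variable attached to it, and the propagation continues from there.

As $\q$ is connected, all variables are reached. We reject if some cable has no alive side, or if the requirements on the shapes of the hub variables cannot be met. All shapes have length at most $|\q|$.

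\paragraph{The formula.} For each variable $v$, introduce \emph{slots} $(v,1),\dots,(v,\ell)$, where $\ell$ is the level of $v$, or its greatest level on an alive side. Each slot holds an address letter, and the address of $v$ is read from the first slots. By~\eqref{eq:offset}, at most the last slot is unused, and this happens only if the left side is followed.

A slot $e$ is described by propositional variables $e^0$, $e^1$ and $e^N$, meaning `is $0$', `is $1$' and `is not $\star$'. A cable $Z$ has variables $Z^0$ and $Z^1$ for the values $0$ and $1$. A state variable $z$ has $\beta_z$ and $\gamma_z$. Let $\Phi$ consist of the following clauses.
\begin{itemize}
\item[(H1)] $e^0\to e^N$, \ $e^1\to e^N$, \ $\neg e^0\lor\neg e^1$ \ and \ $\neg Z^0\lor\neg Z^1$.
\item[(H2)] $Z^1$ if the left side of $Z$ is dead, and $\neg Z^1$ if its right side is dead. For $\Pin_t(y,z)$ with $z\in Z$, the unit clauses that fix $Z^0$, $Z^1$, $\beta_z$ and $\gamma_z$ according to $t$.
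\item[(H3)] For $\Succ_c(y,y')$ with $c$ an address letter, the unit clauses that fix all three variables of the last slot of $y'$. For $\Free(y)$, the clause $\bigvee_i\neg(y,i)^N$.
\item[(H4)] For variables $v,v'$ in a common atom, the implications saying that $(v,i)$ and $(v',i)$ hold the same letter, for all $i$ up to the smaller of their levels. If this minimum depends on which alive side of a cable $Z$ is followed, then by~\eqref{eq:offset} it is some $\ell$ on the left and $\ell+1$ on the right. In that case, the implications for $i=\ell+1$ get the additional premise $Z^1$.
\item[(H5)] For each move, gate, test and $\Start$ atom, the displayed conditions in the definition of its relation, with $c$ given by the last slot $e$ of its hub variable. In particular, $\Start(z,y)$ with $z\in Z$ gives $\beta_z\to e^N$, \ $\neg\gamma_z$, \ $Z^0\leftrightarrow e^0$ and $Z^1\leftrightarrow e^1$.
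\end{itemize}
All of these are Horn clauses. It remains to say that the slots of each variable spell an address. This is done by the set $\Psi$ of the non-Horn clauses
\begin{equation}\label{eq:psi}
(v,1)^N\land\dots\land(v,i)^N\ \to\ (v,i)^0\lor(v,i)^1 .
\end{equation}
Every model of $\Phi\land\Psi$ gives a match of $\q$, by filling the letters into the shapes. Conversely, every match gives a model, with $\star$ in the unused slots.

\paragraph{Solving the formula.} We repeatedly add to $\Phi$ unit clauses $e^b$, with $b\in\{0,1\}$, that hold in all models of $\Phi\land\Psi$. If $\Phi$ is unsatisfiable, we reject. Otherwise, we compute its least model $\mu$ by forward chaining, recording for each true variable the clause that first derived it. If $\mu$ satisfies $\Psi$, we accept.

Suppose that $\mu$ violates~\eqref{eq:psi} for a slot $e=(v,d)$. The premises of this clause hold in all models of $\Phi$, so every model of $\Phi\land\Psi$ satisfies $e^0\lor e^1$. If $\Phi\land e^b$ is unsatisfiable for some $b$, we add $e^{1-b}$ and repeat. Otherwise, the next lemma applies.

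\begin{lemma}\label{lem:key}
Suppose that $\mu$ violates~\eqref{eq:psi} for $e=(v,d)$, and that $\Phi\land e^0$ and $\Phi\land e^1$ are both satisfiable. Then one can compute in polynomial time $\xi$ and $k$ with the following property. If $\Phi\land\Psi$ has a model, then $\varphi_\xi$ is satisfiable, and in every such model $e$ holds the $k$th bit of the satisfying assignment of $\varphi_\xi$.
\end{lemma}

\begin{proof}
Call two slots \emph{tied} if they are linked by a chain of equalities from~(H4) whose additional premises, if any, are true in $\mu$. Tied slots hold the same letter in all models of $\Phi$. If $(v,d)$ is tied to $(v',d)$, then $(v,i)$ is tied to $(v',i)$ for all $i\le d$.

Among the slots tied to $e$, let $g$ be the one for which $g^N$ was derived first. Neither $g^0$ nor $g^1$ is true in $\mu$, and each of them is consistent with $\Phi$. So $g^N$ was not derived by~(H1) or~(H3). By the choice of $g$, it was not derived by~(H4). The only remaining clause with head $g^N$ is $\beta_{z_0}\to g^N$, for an atom $\Start(z_0,y)$ with $g=(y,d)$ the last slot of $y$. Hence $y$ has shape $\Box^d$, and $\mu$ makes $\beta_{z_0}$ and $(y,1)^N,\dots,(y,d)^N$ true.

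Let $Z$ be the cable of $z_0$. As $Z^b\leftrightarrow g^b$ is in $\Phi$, each of $Z^0$ and $Z^1$ is consistent with $\Phi$. By~(H1) and~(H2), $Z$ has no $\Pin_t$ atoms and both of its sides are alive. So each variable of $Z$ has a configuration of $M$, formed by its sort and its two shapes. Each move, gate or test atom on $Z$ is a correct use of its instruction on these configurations, and the configuration of $z_0$ is $(s_0,\Box^d,\Box^d)$.

For $z\in Z$, the only clauses with head $\beta_z$ come from move, gate and test atoms with first argument $z$. For a move or gate, the premises are the $\beta$-flags of \emph{all} the successors. Unfolding the recorded derivation of $\beta_{z_0}$ into a tree, down to the tests, therefore gives a run $\pi$ from $(s_0,\Box^d,\Box^d)$. It also gives a homomorphism from $\q_\pi$ to $\q$ that sends the $\Start$ atom to $\Start(z_0,y)$. By Lemma~\ref{lem:machine}, $\pi$ is a $(\xi,k)$-run. No variable repeats along a branch of the derivation, so the stem, and with it $\xi$ and $k$, can be computed in polynomial time.

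Now take a model of $\Phi\land\Psi$. It gives a match of $\q$, and so one of $\q_\pi$. Let $w=c_1\dots c_{d-k+n}$ be the address provided by Lemma~\ref{lem:run}. For $i\le d$, we have $c_i\ne\star$ because $(y,i)^N$ is true in $\mu$. For $i>d$, the run has a test for $\star$ at level $i$. The flag of this test was derived from the $N$-variable of the last slot of its hub variable. That variable is true in $\mu$, so again $c_i\ne\star$.

By Lemma~\ref{lem:run}(b), the last $n$ letters of $w$ form the unique satisfying assignment of $\varphi_\xi$. The $k$th of them is $c_d$, which is the letter in $g$, and so in $e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
In the situation of Lemma~\ref{lem:key}, we ask the oracle for the solution of $\xi$. If there is none, we reject. Otherwise, we compute the $k$th bit $b$ of the satisfying assignment of $\varphi_\xi$, add $e^b$ to $\Phi$ and repeat. Each round takes polynomial time, preserves the models of $\Phi\land\Psi$ and adds a new unit clause. So the procedure stops with the correct answer after polynomially many rounds.
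\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:lower} and~\ref{lem:sim}(i), $\Se$ reduces to $\TCQ(\T_\Se,\{A(a)\})$. This is a restriction of $\CQ(\T_\Se,\{A(a)\})$, which reduces to $\Se$ by Lemmas~\ref{lem:sim}(ii) and~\ref{lem:upper}.
\end{proof}

The theorem covers every class of CQs between the tree-shaped and the arbitrary ones, such as the CQs of treewidth at most any fixed positive bound. It also covers CQs with answer variables: $A$ holds only at $a$ in $\C$, so an answer variable $x$ can be replaced by a quantified one with the atom $A(x)$.

\begin{corollary}\label{cor:factoring}
There is an \QL{} ontology $\T$ such that $\TCQ(\T,\{A(a)\})$ and $\CQ(\T,\{A(a)\})$ are both equivalent to integer factoring. The latter problem is the CSP of a regular labelled tree. Both problems are in $\NP\cap\mathsf{coNP}$ and in $\mathsf{BQP}$, and they are in $\PT$ iff integers can be factored in deterministic polynomial time.
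\end{corollary}

\begin{proof}
The sorted list of the prime factors of a number is unique and can be verified in polynomial time~\cite{aks}. So Theorem~\ref{thm:main} applies, and the tree is the universal model $\C$ of Lemma~\ref{lem:sim}. The answers of a factoring oracle can be guessed and verified, or computed by Shor's algorithm~\cite{shor}.
\end{proof}

In the same way, one obtains a KB equivalent to inverting any given injective polynomial-time function that shrinks lengths at most polynomially. Another example is computing the value vectors of stopping simple stochastic games, as these vectors have polynomial size and are the unique solutions of the local optimality equations~\cite{condon}.

\section{Problems Beyond Fixed Knowledge Bases}\label{sec:limit}

One might hope to extend Theorem~\ref{thm:main} to all languages in $\NP$. We show that this would collapse complexity classes. Denote by $\mathsf{EE}$, $\mathsf{UEE}$ and $\mathsf{NEE}$ deterministic, unambiguous and nondeterministic time $2^{O(2^n)}$, and by $\mathsf{UP}$ unambiguous polynomial time.

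\begin{theorem}\label{thm:limit}
If $\mathsf{EE}\ne\mathsf{NEE}$, then there is a language $L\in\NP$ that is equivalent to neither $\CQ(\T,\A)$ nor $\TCQ(\T,\A)$, for any \QL{} KB $(\T,\A)$. If $\mathsf{EE}\ne\mathsf{UEE}$, then there is such an $L$ in $\mathsf{UP}$.
\end{theorem}

The reason is that a query can be folded until a match becomes easy to find.

\begin{lemma}\label{lem:fold}
Fix a consistent \QL{} KB $(\T,\A)$, and let $Q$ be $\TCQ(\T,\A)$ or $\CQ(\T,\A)$. With an oracle for $Q$, one can find in polynomial time a match in $\C_{\T,\A}$ of any positive instance of $Q$.
\end{lemma}

\begin{proof}
Call a match of a tree-shaped CQ with a chosen root \emph{descending} if, whenever it sends a variable to a null, it sends the children of this variable to children of this null. Whether a subtree has a descending match starting at a null depends only on the last role of the null. So a descending match can be found, if one exists, by dynamic programming over the individuals and roles.

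In the tree-shaped case, identify two variables at distance $1$ or $2$ for as long as the oracle says that the query remains entailed. The query stays tree-shaped. At the end, every match separates all variables at distance at most $2$. Take a match, and choose as the root a variable whose image has minimal depth. By induction from the root, if a variable is sent to a null, then the parent of this null is either outside the image or the image of the parent of the variable. The children of the variable can thus be sent only to children of the null. So the match is descending, and we find a match by trying all roots.

In the general case, identify arbitrary pairs of variables in the same way. At the end, every match is injective. As $\A$ is fixed, we can try all injective assignments of some of the variables to individuals, and check the atoms on these variables directly. For the right assignment, the remaining atoms form a forest with at most one assigned variable in each tree. An injective match is descending on each tree if the root is its assigned variable or, when there is none, a variable whose image has minimal depth. Descending matches of the trees that respect the assignment combine into a match of the query.
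\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We use the sparse-set argument by which Bellare and Goldwasser~\cite{bellare} separate search from decision. Let $D\in\mathsf{NEE}\setminus\mathsf{EE}$ be a set of natural numbers in binary, and let $L=\{1^{2^j}\mid j\in D\}$. By padding, $L\in\NP\setminus\PT$, and $L\in\mathsf{UP}$ if $D\in\mathsf{UEE}$.

It suffices to show that if $Q$ is $\CQ(\T,\A)$ or $\TCQ(\T,\A)$ and reduces to $L$, then $Q\in\PT$. This is trivial for an inconsistent KB. Otherwise, Lemma~\ref{lem:fold} gives a polynomial-time algorithm that finds matches with an oracle for $L$. On an input of size $n$, only $O(\log n)$ words of the form $1^{2^j}$ are short enough to be asked. Run the algorithm, within its time bound, under each of the polynomially many ways of answering these questions. Accept iff one of the outputs is a match, which can be checked in polynomial time.
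\end{proof}

\section{Conclusions}\label{sec:concl}

Up to polynomial-time Turing equivalence, the query answering problems of fixed \QL{} knowledge bases include all unambiguous search problems, and are included among the $\NP$ problems for which search reduces to decision. In particular, an effective criterion telling which of these knowledge bases can be queried in polynomial time, even for tree-shaped CQs alone, would settle the complexity of factoring.

A gap remains between the two bounds, and graph isomorphism is a natural test case. Its search problem reduces to its decision problem, but an instance may have many solutions, whereas Lemma~\ref{lem:key} needs a unique one.

Our upper bound is proved for the data instance $\{A(a)\}$, which is also the instance used for $\T_\dag$ and $\T_\ddag$ in~\cite{source}. Other data may allow a query to select sets of tracks that are not definable by Horn clauses. We do not know whether there is an ontology for which answering tree-shaped CQs is equivalent to factoring when the data is part of the input.

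\end{document}
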